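# On the Undecidability of Delayed Predictability Profiles of Stationary Binary Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

The delayed finite-state predictability of a binary sequence is the least asymptotic fraction of errors made by finite-state predictors that cannot see the last $d$ symbols. It is known to be non-decreasing in $d$, and it can increase strictly. We ask which lists of values it can take for $d=0,1,\dots,D$. For stationary binary sources, or equivalently for binary sequences with limiting block frequencies, this question is shown to have no algorithmic answer. There is a fixed $D$ for which it is undecidable whether a given list of $D+1$ rational numbers is attained exactly. Moreover, the convex set of attainable lists cannot be described by any finite formula involving real variables, polynomials, exponentials and logarithms. In particular, it has no single-letter characterization with auxiliary variables of bounded cardinality. For arbitrary binary sequences, whose block frequencies may oscillate, a simple characterization is obtained for lists bounded by $1/4$, and it is shown to fail if $1/4$ is replaced by any constant larger than $1/3$.

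**Index Terms:** Delayed prediction, finite-state predictability, undecidability, single-letter characterization, probabilistic automata, tilings of the integers.

## 1 Introduction

The finite-state (FS) predictability of a binary sequence $x=x_1x_2\cdots$ is the least asymptotic fraction of errors that FS predictors make on it [1]. Weinberger and Ordentlich [2] extended this notion to predictors that must guess $x_t$ from $x_1\cdots x_{t-d-1}$. We denote the resulting *delayed FS predictability* (DFSP), under Hamming loss, by $\mu_d(x)$, and we call $(\mu_0(x),\dots,\mu_D(x))$ the *profile* of $x$. The profile of a stationary source is defined in the same way from its optimal error probabilities. It is shown in [2, Theorem 4] that profiles are non-decreasing, and that $\mu_d>\mu_0$ is possible for every $d\ge1$. The strongest conceivable form of that theorem would list all the relations among the DFSP's of different orders. In this paper we ask whether such a list exists.

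Let $\mathcal P_D$ denote the set of profiles of stationary binary sources. It is also the set of profiles of sequences whose block frequencies converge. The first indications are that $\mathcal P_D$ is simple. It is convex, and each of its points $(e_0,\dots,e_D)$ satisfies

$$0\le e_0\le e_1\le\dots\le e_D\le\tfrac12,\qquad e_d-e_{d-1}\le e_0\quad(1\le d\le D). \tag{1}$$

For $D\le2$, these conditions are also sufficient. In the analogous problem for the correlations of a binary source [3], any finite number of lags gives a polytope, since the correlations are linear functions of a stationary block distribution.

Our main result is that $\mathcal P_D$ has no comparable description. For all $D$ beyond some constant, *membership of a rational vector in $\mathcal P_D$ is undecidable*. The alphabet, the loss function and the number of delays are all fixed, and only the $D+1$ numbers vary. In addition, $\mathcal P_D$ has no single-letter characterization with auxiliary variables of bounded cardinality. It also contains rational points that no Markov source of finite order attains. All three statements follow from an embedding theorem, by which the polynomials of given degree and bounded coefficients that are non-negative on $\mathbb N^h$, $\mathbb N=\{0,1,\dots\}$, appear in an affine section of some $\mathcal P_D$.

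The source of this complexity is the case of equality in (1). If $e_k-e_{k-1}=e_0$, then every prediction error at time $t$ reveals the symbol at time $t+k$. A symbol can be revealed only once, so the times of the errors obey packing constraints. Also, the conditional probability that a symbol is yet to be revealed in this way never exceeds $1/2$. We use constraints of the first kind to force a periodic clock on the source. Constraints of the second kind then force its conditional probabilities to follow a prescribed product of matrices.

The closest results we know concern other information-theoretic quantities. Conditional information inequalities are undecidable when the alphabets are unrestricted [4, 5]. Capacities of FS channels are uncomputable [6], a fact that has been used against finite-letter formulas [7]. The proof in [6] rests on the undecidability of the emptiness problem for probabilistic automata [8], which persists when only the initial distribution varies [9]. For channels, the automaton is part of the problem statement. Here, no model is given, and an arbitrary binary source must be forced to simulate the automaton by its error probabilities alone. We are not aware of an earlier undecidability result for this realizability problem.

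Several of our tools are borrowed. Representing a state by conditional probabilities of future events is the idea behind observable operator models [10]. The encoding of Diophantine equations by matrix products is classical [11]. Sets with distinct sums are used in [12] to embed arbitrary graphs in translation-invariant ones, and several tiling constraints are merged into one by placing them in different cosets in [13].

The assumption that block frequencies converge matters. The DFSP is defined through a limit superior, so a general sequence can attain its values for different delays along different prefixes. We show that, with this freedom, every list that satisfies (1) and is bounded by $1/4$ is attained. We do not settle decidability for such sequences in the remaining range.

Section 2 develops the basic properties of profiles. Section 3 states the embedding theorem and derives its consequences, and Section 4 proves it. Section 5 treats sequences without limiting frequencies.

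## 2 Delay profiles

Let $X=(X_t)_{t\in\mathbb Z}$ be a binary process, and let $\mathcal F_t$ be the $\sigma$-field generated by $X_u$, $u\le t$. For $t\le s$, define

$$Y_{t,s}=\min_{a\in\{0,1\}}\Pr(X_s=a\mid\mathcal F_t),\qquad \Delta_{t,s}=Y_{t-1,s}-\mathbb E[Y_{t,s}\mid\mathcal F_{t-1}],$$

and let $p_t=Y_{t-1,t}=\Delta_{t,t}$. Thus, $\Delta_{t,s}$ is the expected benefit of observing $X_t$ for the prediction of $X_s$. For stationary $X$, the profile is given by $\mu_d(X)=\mathbb EY_{-1,d}$. With $\mu_{-1}=0$, its *increments* are

$$\delta_k=\mu_k-\mu_{k-1}=\mathbb E\Delta_{t,t+k}. \tag{2}$$

For an individual sequence $x$, let $\mathcal L(x)$ be the set of stationary laws that are limit points of its empirical block distributions. The following lemma is proved in Appendix A.

**Lemma 1**

*a. For every $x$ and $d$, we have $\mu_d(x)=\max_{\nu\in\mathcal L(x)}\mu_d(\nu)$.*

*b. The profile of a finite mixture of stationary sources is the same mixture of their profiles. If the law of $X$ is invariant under a shift by $N$, and $X'$ is obtained from $X$ by an independent shift uniform on $\{0,\dots,N-1\}$, then*
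$$\mu_d(X')=\frac1N\sum_{s=0}^{N-1}\mathbb EY_{s-d-1,s}.$$

Every non-empty compact connected set of stationary binary laws equals $\mathcal L(x)$ for some $x$ [14]. Applied to single laws, this fact and Lemma 1a show that the two descriptions of $\mathcal P_D$ in Section 1 agree. By Lemma 1b, $\mathcal P_D$ is convex.

We call a time $t$ *random* if $p_t>0$, and denote the set of random times by $R$. We call $t$ *marked* if the value taken by $X_t$ had conditional probability at most $1/2$ given $\mathcal F_{t-1}$. Let $\xi_t$ indicate an error of the optimal non-delayed predictor at time $t$, with ties resolved in favor of $0$. Then $\mathbb E[\xi_t\mid\mathcal F_{t-1}]=p_t$. Almost surely, errors occur only at marked times, and marked times are random. A time with $p_t=1/2$ is marked whatever the outcome.

**Lemma 2** *Almost surely, $0\le\Delta_{t,s}\le p_t$. If $\Delta_{t,s}=p_t$ and $t$ is marked, then $Y_{t,s}=0$.*

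*Proof:* Condition on $\mathcal F_{t-1}$ and let $p=p_t$. The case $p=0$ is trivial. Otherwise, fix a value of $X_t$ of probability $p$ (either value if $p=1/2$). Let $\beta$ be the probability of $X_s=1$ given this value, and $\alpha$ its probability given the other value. Complementing $X_s$ if necessary, assume $\alpha\le1/2$. With $\psi(z)=\min(z,1-z)$,

$$\Delta_{t,s}=\psi\big((1-p)\alpha+p\beta\big)-(1-p)\alpha-p\psi(\beta)\le p\big(\beta-\psi(\beta)\big)\le p .$$

Equality throughout requires $\beta=1$. Non-negativity follows from the concavity of $\psi$. □

Lemma 2 and (2) give (1) for stationary sources, and Lemma 1a extends (1) to all sequences. The next lemma describes the cases of equality.

**Lemma 3** *Let $X$ be stationary, let $0\in T\subseteq\{0,\dots,D\}$, and assume that $\delta_k=\delta_0$ for all $k\in T$. The following hold almost surely.*

*a. If $t$ is marked and $u>t$ is random, then $u-t\notin T-T$.*

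*b. For all $t$ and $s$,*
$$\sum_{u\in s-T,\ u>t}\mathbb E[\xi_u\mid\mathcal F_t]\le\tfrac12 .$$

*c. Assume further that $\mu_D=1/2$, that $T\subseteq U\subseteq\{0,\dots,D\}$, and that $\delta_k=0$ for all $k\le D$ outside $U$. If no time in $s-(U\setminus\{0\})$ is random, then $p_s=1/2$. In particular, $R+U=\mathbb Z$.*

*d. For every $n$, there are intervals of length $n$, arbitrarily far in the past, in which all random times are marked.*

*Proof:* By (2) and Lemma 2, $\Delta_{t,t+k}=p_t$ for all $k\in T$. Suppose that $t$ is marked, $u>t$, and $s=t+k=u+k'$ with $k,k'\in T$. Then $Y_{t,s}=0$, so $X_s$ is known from time $t$ on, and $p_u=\Delta_{u,s}=0$. This proves Part a.

For $t<s$, the sum in Part b is at most $\sum_{t<u\le s}\mathbb E[\Delta_{u,s}\mid\mathcal F_t]=Y_{t,s}\le1/2$. For $t\ge s$, it is empty.

In Part c, we have $Y_{s-D-1,s}=1/2$. For $1\le k\le D$, we also have $\Delta_{s-k,s}=0$, because either $\delta_k=0$ or $p_{s-k}=0$. Since $Y_{t,s}\le1/2$, the conditions $Y_{t-1,s}=1/2$ and $\Delta_{t,s}=0$ imply $Y_{t,s}=1/2$. Hence, $p_s=Y_{s-1,s}=1/2$.

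For Part d, let $G_t$ be the event that all random times in $[t,t+n)$ are marked. A random time is marked with positive conditional probability, so backward induction over the interval gives $\Pr(G_0\mid\mathcal F_{-1})>0$ almost surely. The event $B$ that no $G_t$ occurs is shift-invariant, and therefore belongs to $\mathcal F_{-1}$ up to a null set. Since $\Pr(B\cap G_0)=0$, it follows that $\Pr(B)=0$. Poincaré's recurrence theorem completes the proof. □

As a first application, consider a finite set $T$ with least element $0$, and a periodic set $\Lambda$ of density $\rho$ such that the translates $t+T$, $t\in\Lambda$, are disjoint. Draw an independent fair bit for each $t\in\Lambda$, write it at all times in $t+T$, and write $0$ elsewhere. By Lemma 1b, after a random shift this *copying source* has increments $\rho/2$ on $T$ and $0$ elsewhere.

**Theorem 1** *Let $0\in T\subseteq\{0,\dots,D\}$. The list with increments $1/(2|T|)$ on $T$ and $0$ elsewhere belongs to $\mathcal P_D$ if and only if $\mathbb Z$ can be tiled by translates of $T$.*

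*Proof:* A tiling of $\mathbb Z$ by a finite set is periodic [15], and its copying source has the required profile. Conversely, apply Lemma 3 with $U=T$, and let $J$ be an interval as in Part d. The translates $t+T$, $t\in R\cap J$, are disjoint by Part a. By Part c, they cover all but the first $D$ points of $J$. Since $J$ is arbitrarily long, compactness yields a tiling of $\mathbb Z$. □

**Discussion.** Splitting the increments into level sets shows that every list satisfying (1) is a mixture of the zero list and the lists in Theorem 1. Every non-empty subset of $\{0,1,2\}$ tiles $\mathbb Z$, so (1) characterizes $\mathcal P_D$ for $D\le2$. The set $\{0,2,3\}$ does not tile, since no disjoint translate fills its gap. Thus, $(\frac16,\frac16,\frac13,\frac12)\notin\mathcal P_3$.

## 3 Undecidability

Let $Q$ and $\Sigma$ be finite sets of *states* and *letters*, and let $q^+,q^-$ be distinct states. For each $a\in\Sigma$, let $P_a$ be a $Q\times Q$ matrix with non-negative rational entries and row sums at most $1$. An *initial vector* is a non-negative row vector $v\in\mathbb R^Q$ whose entries sum to at most $1$. For a word $w=a_1\cdots a_n$, let $v_w=vP_{a_1}\cdots P_{a_n}$. We call $v$ *safe* if

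$$v_w(q^+)\ge v_w(q^-)\quad\text{for every word }w,\text{ including the empty one.}$$

**Theorem 2** *For every such family of matrices, there exist $D$ and an affine map $e:\mathbb R^Q\to\mathbb R^{D+1}$, with rational coefficients and last coordinate $1/2$, such that an initial vector $v$ is safe if and only if $e(v)\in\mathcal P_D$.*

Theorem 2 is proved in Section 4. Since $D$ does not depend on $v$, it has the following consequences.

**Theorem 3** *There exists $D_0$ such that, for every fixed $D\ge D_0$:*

*a. The set of rational points of $\mathcal P_D$ is not recursively enumerable. In particular, it is undecidable.*

*b. The set $\mathcal P_D$ is not first-order definable in $(\mathbb R,+,\cdot,<,\exp)$, even with arbitrary real constants.*

*c. Some rational point of $\mathcal P_D$ is not the profile of any stationary binary Markov source of finite order.*

*Proof:* Let $I$ be the set of monomials in $n_1,\dots,n_h$ up to a given total degree, and let $\Sigma=\{1,\dots,h\}$. The substitution $n_a\mapsto n_a+1$ acts on row vectors of coefficients through a non-negative integer matrix $L_a$. Choose an integer $Z\ge3|I|$ that bounds all row sums of these matrices. Let $Q=I\times\{+,-\}$ and $P_a=(L_a\oplus L_a)/Z$, and let $q^\pm$ be the two copies of the constant monomial.

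To a polynomial $g$ with coefficients $g_i\in[-1,1]$, $i\in I$, associate the initial vector

$$v(i,+)=\frac{1+g_i}{Z},\qquad v(i,-)=\frac1Z .$$

If each letter $a$ occurs $n_a$ times in $w$, then

$$v_w(q^+)-v_w(q^-)=Z^{-|w|-1}g(n_1,\dots,n_h).$$

Theorem 2 therefore provides a rational affine map $g\mapsto e(g)$ such that, for these polynomials,

$$e(g)\in\mathcal P_D\iff g\ge0\ \text{ on }\ \mathbb N^h . \tag{3}$$

Appending coordinates equal to $1/2$ preserves (3), so any larger $D$ may be used.

By the Davis–Putnam–Robinson–Matiyasevich theorem [16], there is an integer polynomial $F(t,n_1,\dots,n_h)$ such that the set of $t\in\mathbb N$ for which $F(t,\cdot)$ has no zero in $\mathbb N^h$ is not recursively enumerable. There is no such zero exactly when $F(t,\cdot)^2-1\ge0$ on $\mathbb N^h$. The degree of this polynomial is bounded independently of $t$. Dividing it by a positive integer that bounds its coefficients in absolute value, and applying (3), proves Part a.

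For Part b, take $h=1$ and, for real $t\ge0$, let

$$g_t(n)=\frac{(n-t)^2-1/4}{(1+t)^2}.$$

By (3), the set of $t\ge0$ with $e(g_t)\in\mathcal P_D$ is $\{\frac12,\frac32,\frac52,\dots\}$. If $\mathcal P_D$ were definable, this set would be definable too. However, by Wilkie's theorem [17], every subset of $\mathbb R$ definable in $(\mathbb R,+,\cdot,<,\exp)$ is a finite union of points and intervals.

Finally, the statement that a given rational list is the profile of a stationary Markov source of a given order is a first-order statement over the ordered field of reals. Its variables are the stationary and transition probabilities. Such statements are decidable [18]. Running over all orders enumerates the rational profiles of Markov sources, so Part c follows from Part a. □

**Discussion.** A single-letter characterization describes a region by finitely many inequalities among probabilities, expected losses and entropies of finitely many random variables. If the alphabets of these variables have bounded size, the region is definable in the sense of Part b. Thus, $\mathcal P_D$ has no such characterization, and in particular it is not semialgebraic. Theorem 3 concerns exact membership, and makes no claim about approximating $\mathcal P_D$. We have not tried to make $D_0$ small.

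## 4 Embedding via exclusion systems

The proof of Theorem 2 passes through an intermediate problem, which retains the constraints of Lemma 3a and 3b but lets different times play different roles.

An *exclusion system* consists of a finite ordered set $V$ and a family of *edges*. The elements of $\mathbb Z\times V$ are called *sites* and are ordered lexicographically, and $\{i\}\times V$ is called *level* $i$. Each edge is a set of sites contained in two consecutive levels. The family of edges contains all singletons and is invariant under shifts of the level.

A *solution* for a vector $f\in\mathbb R^V$ consists of binary random variables $\xi_z$ and increasing $\sigma$-fields $\mathcal G_z$, both indexed by the sites, such that $\xi_z$ is $\mathcal G_{z'}$-measurable for $z<z'$, and:

- **(E1)** $\mathbb E\xi_z=f_z$, where $f_z$ is the entry of $f$ at the $V$-coordinate of $z$.
- **(E2)** $\sum_{z\in E}\xi_z\le1$ almost surely, for every edge $E$.
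- **(E3)** $\sum_{z\in E,\ z\ge z_0}\mathbb E[\xi_z\mid\mathcal G_{z_0}]\le1/2$ almost surely, for every edge $E$ and every site $z_0$.

A solution is *natural* if its law is invariant under shifts of the level and each $\mathcal G_z$ is generated by the variables preceding $z$. We call $z$ *active* if $\xi_z=1$, and say that a set of sites is *hit* if it contains an active site. We write $f(A)=\sum_{z\in A}f_z$.

Theorem 2 follows by composing the maps in the next two lemmas.

**Lemma 4** *For matrices as in Theorem 2, there exist an exclusion system and a rational affine map $v\mapsto f(v)$ with the following properties for every initial vector $v$. If $v$ is safe, then $f(v)$ has a natural solution. If $f(v)$ has a solution, then $v$ is safe.*

**Lemma 5** *For every exclusion system, there exist $D$ and a rational affine map $f\mapsto e(f)\in\mathbb R^{D+1}$, with last coordinate $1/2$, with the following properties. If $f$ has a natural solution, then $e(f)\in\mathcal P_D$. If $e(f)\in\mathcal P_D$, then $f$ has a solution.*

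### 4.1 Forcing a product of matrices

In this subsection we prove Lemma 4. The intended solution emits random letters, and occasionally stops to report a state, with probabilities proportional to $v_w$. The edges force the probabilities of reports at consecutive levels to be related through the matrices $P_a$.

**Symbols.** Let $\gamma=1/(10(|\Sigma|+3))$, and choose a positive integer $J$ such that all the numbers $J\gamma P_a(q,q')$ are integers. Let $*$ be a new *start* symbol. Each level begins with the following *symbol sites*, in this order:

1. the *reports* $(q,j,b)$, where $q\in Q$, $1\le j\le J$ and $b\in\Sigma\cup\{*\}$, ordered lexicographically with $q^+$ before $q^-$;
2. a symbol $\bot$;
3. the elements of $\Sigma\cup\{*\}$.

The symbol sites of a level form an edge. We denote the active symbol of level $i$, if any, by $\sigma_i$. Let

$$m=\sum_w\gamma^{|w|+1}v_w=\gamma v\Big(\mathrm{Id}-\gamma\sum_aP_a\Big)^{-1}.$$

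For $b\in\Sigma\cup\{*\}$ and $a\in\Sigma$, define

$$f_b=\gamma,\qquad f_\bot=\gamma\big(m(q^+)-m(q^-)\big),$$

$$f_{(q,j,*)}=\frac{\gamma^2v(q)}J,\qquad f_{(q,j,a)}=\frac{\gamma^2(mP_a)(q)}J. \tag{4}$$

Notice that $\sum_bf_{(q,j,b)}=\gamma m(q)/J$.

**Tests.** For each level $i$, we use the following pairs $(A,B)$ of sets of symbol sites. A dot stands for all values of a coordinate.

- **(C0)** For $b\in\Sigma\cup\{*\}$: $A$ is empty, and $B$ consists of $b$ at level $i$ and the reports $(\cdot,\cdot,b)$ at level $i+1$.
- **(C1)** For $q\in Q$ and $j<J$: $A=(q,j,\cdot)$ and $B=(q,j+1,\cdot)$, both at level $i$.
- **(C2)** $A=(q^+,\cdot,\cdot)$ and $B=(q^-,\cdot,\cdot)\cup\{\bot\}$, both at level $i$.
- **(C3)** For $a\in\Sigma$ and $q'\in Q$: $A$ consists of the reports $(q,j,b)$ at level $i$ with $j\le J\gamma P_a(q,q')$, and $B=(q',\cdot,a)$ at level $i+1$.

By (4), $f(A)=f(B)$ in (C1)–(C3). Let $\varphi=2f(A)$ for these tests, and $\varphi=\gamma$ for (C0). Each test receives its own two *witness* sites $u<u'$, placed in level $i+1$ after the symbol sites, with

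$$f_u=f_{u'}=\frac{1-\varphi}4 .$$

The test contributes the edge $A\cup\{u,u'\}$, and the edges $\{z,u\}$ and $\{z,u'\}$ for all $z\in B$. Adding all singletons completes the system. It does not depend on $v$, and $f$ is a rational affine function of $v$.

**A safe vector has a natural solution.** Generate the symbols by the following rule. Given the past, each element of $\Sigma\cup\{*\}$ has probability $\gamma$. If the immediately preceding levels spell $*w$ for a word $w$ over $\Sigma$, and $b$ is the last symbol of $*w$, then each report $(q,j,b)$ has probability $\gamma v_w(q)/J$. In that case, $\bot$ has probability $\gamma(v_w(q^+)-v_w(q^-))$, which is non-negative because $v$ is safe. All other symbols have probability $0$.

These probabilities sum to at most $1/10$. With the remaining probability, the level has no symbol. A stationary version is obtained by first drawing the occurrences of $\Sigma\cup\{*\}$, which are i.i.d., and then filling in the other levels. Since the past ends in $*w$ with probability $\gamma^{|w|+1}$, the marginals are given by (4).

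For each test, if $A\cup B$ is hit, both witnesses are inactive. Otherwise, using fresh randomness, we activate $u$, $u'$, or neither, with probabilities $\frac14,\frac14,\frac12$. The set $A\cup B$ is hit with probability $\varphi$, so (E1) and (E2) hold.

We now verify (E3). At any site, the unrevealed symbol sites of a given level have total conditional probability at most $1/10$. An unrevealed witness has conditional probability at most $1/3$, and the unrevealed witnesses of one test have total conditional probability at most $1/2$. This settles all cases except that of an edge $A\cup\{u,u'\}$ in (C1)–(C3) with some site of $A$ unrevealed.

In that case, by the tower property we may assume $z_0\in A$. If an earlier symbol site of level $i$ is active, only the witnesses contribute. Otherwise, let $\alpha$ and $\beta$ be the conditional probabilities that $A$ and $B$ are hit. These events are disjoint, so the sum in (E3) equals

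$$\alpha+\tfrac12(1-\alpha-\beta).$$

Given the levels before $i$, the two events are equally likely. For example, in (C3) both have probability $\gamma^2v_{wa}(q')$ if the past ends in $*w$, and probability $0$ if it has no such ending. Moreover, $B$ can be hit only if $\sigma_i$ comes after all the sites of $A$. Learning that the symbol sites before $z_0$ are inactive therefore removes no part of the second event. Hence, $\alpha\le\beta$, and (E3) follows.

**A solution implies safety.** Consider any solution. For each test, (E2) and (E3) give

$$\mathbb E[\xi_u+\xi_{u'}\mid\mathcal G_u]\le\tfrac12\,\mathbf 1\{A\cup B\text{ is not hit}\}. \tag{5}$$

For (C0), taking expectations yields $\Pr(B\text{ is hit})\le\gamma=\Pr(\sigma_i=b)$. Since $\sigma_i=b$ implies that $B$ is hit, the two events coincide almost surely. Thus, *the last coordinate of an active report is always the preceding symbol*. In particular, in (C1)–(C3) the sets $A$ and $B$ are never both hit.

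Let $\mathcal H_i$ be the $\sigma$-field at the first site of level $i$. In (C1)–(C3), the edge $A\cup\{u,u'\}$ is hit with probability $f(A)+(1-2f(A))/2=1/2$. By (E3), its conditional probability given $\mathcal H_i$ must then be $1/2$ almost surely. Let $\alpha$ and $\beta$ now be the probabilities that $A$ and $B$ are hit, given $\mathcal H_i$. By (5),

$$\tfrac12\le\alpha+\tfrac12(1-\alpha-\beta),$$

so $\beta\le\alpha$. Since $\mathbb E\alpha=f(A)=f(B)=\mathbb E\beta$, we conclude that $\alpha=\beta$ almost surely.

Let $\rho_i(q)$ be the probability, given $\mathcal H_i$, of a report $(q,\cdot,\cdot)$ at level $i$. By (C1), the reports $(q,j,\cdot)$ have conditional probability $\rho_i(q)/J$ for each $j$. Tests (C2) and (C3) therefore yield

$$\rho_i(q^+)\ge\rho_i(q^-),\qquad \mathbb E\big[\mathbf 1\{\sigma_i=a\}\,\rho_{i+1}\mid\mathcal H_i\big]=\gamma\rho_iP_a. \tag{6}$$

By (4), $\mathbb E[\mathbf 1\{\sigma_0=*\}\rho_1]=\gamma^2v$. Induction on the length $n$ of $w$, using the identity in (6), gives

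$$\mathbb E\big[\mathbf 1\{\sigma_0\sigma_1\cdots\sigma_n=*w\}\,\rho_{n+1}\big]=\gamma^{n+2}v_w .$$

The inequality in (6) now shows that $v$ is safe. □

### 4.2 Forcing a clock

In this subsection we prove Lemma 5. The difficulty is that a profile refers only to time differences, whereas an exclusion system distinguishes among its sites. We place the sites at positions that can be recognized from their differences.

A set $S$ of residues modulo $N$ is a *$B_3$ set* if a sum of three of its elements, with repetitions allowed, determines the summands up to order. Such a set has the following properties.

- **(B1)** A sum of two elements determines the summands up to order. Hence, a non-zero residue has at most one representation as a difference. Also, for each $s$, at most two elements $a\in S$ satisfy $s-a\in S$.
- **(B2)** If $s\notin S$, then at most two elements $a\in S$ satisfy $s-a\in S-S$.
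- **(B3)** Three distinct residues whose differences lie in $S-S$ belong to a translate of $S$ or of $-S$.

Property (B1) follows by adding a fixed element to both sums. For (B2), let $s=a+b-c=a'+b'-c'$. Since $s\notin S$, we have $c\notin\{a,b\}$. The identity $a+b+c'=a'+b'+c$ then gives $c=c'$ and $a'\in\{a,b\}$.

For (B3), write $t_2-t_1=a-b$, $t_3-t_2=a'-b'$ and $t_3-t_1=a''-b''$. The multisets $\{a,a',b''\}$ and $\{b,b',a''\}$ coincide. Since $a\ne b$ and $a'\ne b'$, either $a=b'$ or $a'=b$. The three residues are a translate of $(b,a,a')$ in the first case, and of $(-a,-b,-b')$ in the second.

**Positions.** Choose $2|V|+60$ numbers in $(0,1)$ which, together with $1$, are linearly independent over the rationals. Sixty of them are called *clocks*, and are chosen so that five lie in each interval $(j/12,(j+1)/12)$. The others are called *data*.

Multiply these numbers by a large multiple $K$ of $12$ and round down. Distinct triples of the original numbers have sums that differ by a non-integer. Hence, for large $K$, we obtain distinct non-zero residues that form a $B_3$ set modulo $K$. For an integer $r>K$ to be chosen below, multiply them further by $M=r^2$. The result is a $B_3$ set $S\subset(0,N)$ modulo $N=KM$.

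Let $\hat S=S+N\mathbb Z$ and $\ell=N/6$. The set $\hat S$ consists of *clock times* and *data times*, and any $\ell$ consecutive integers include at least five clock times. We identify the data times with the sites, preserving order, so that levels $2i$ and $2i+1$ lie in $[iN,(i+1)N)$. Every edge then has diameter less than $N$.

**Lags with maximal increment.** We construct a set $T$, starting from

$$\{0,\dots,r-1\}\ \cup\ \{jM+ir+j:\ 0\le j<K,\ 1\le i<r\}.$$

These numbers are distinct modulo $M$. Their differences cover the intervals $(jM+j,\ jM+j+r(r-1)]$, and hence all but at most $Kr$ integers in $[1,N]$.

For each uncovered $z\in[1,N]$ outside $\hat S-\hat S$, add a translate of $\{0,z\}$. For each edge $E$, up to shifts by $N\mathbb Z$, add a translate of $-E$. Each added set occupies at most two classes modulo $M$. We place its least element in $[0,M)$, in such a way that it occupies only classes not used before. This is possible for large $r$, since only $O(r)$ of the $r^2$ classes are ever used.

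The resulting set satisfies $T\subset[0,2N)$ and $|T|=O(r)$. We fix $r$ so large that

$$|T|\,|S|^2<\ell. \tag{7}$$

By construction,

$$\{1,\dots,N\}\subseteq(T-T)\cup(\hat S-\hat S). \tag{8}$$

Let $H_s=(s-T)\cap\hat S$. We claim that *$H_s$ is empty, a single clock time, or an edge*. Since $\hat S\subset M\mathbb Z$, only one class of $T$ modulo $M$ contributes to $H_s$. If this class is a single point, or a pair whose difference is outside $\hat S-\hat S$, then $|H_s|\le1$. Otherwise, $H_s=(E+h)\cap\hat S$ for an edge $E$ and an integer $h$. If this set has two points, then $h\equiv0\pmod N$ by (B1), and $H_s$ is the edge $E+h$. This proves the claim.

Every edge occurs as some $H_s$. Moreover, $T\cap M\mathbb Z=\{0\}$, so $T\cap\hat S=\emptyset$ and $H_s=\{s\}$ for $s\in\hat S$.

**Masking lags.** Let $D=2N+\ell-1$ and $W=\{2N,\dots,D\}$. For each $s$ such that $H_s$ is not a single clock time, choose a lag $k(s)\in W$, depending only on $s$ modulo $N$, such that:

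- $s-k(s)$ is a clock time;
- $k(s)\notin\hat S$;
- $k(s)\notin\hat S-\hat S$ if $s\notin\hat S$.

At least five lags satisfy the first condition. By (B1) and (B2), each of the other conditions excludes at most two of them.

Let $U$ consist of $T$ and the lags $k(s)$. It has two properties.

- **(U1)** $U\cap\hat S=\emptyset$.
- **(U2)** If $k\in U\setminus\{0\}$ and both $s$ and $s-k$ lie in $\hat S$, then $s$ is a data time and $k=k(s)$. Furthermore, $k(s')=k$ only for $s'\equiv s\pmod N$.

The first is immediate. For the second, $H_s=\{s\}$ excludes $k\in T$, so $k=k(s')$ for some $s'$. Since $k\in\hat S-\hat S$, any such $s'$ lies in $\hat S$. It is a data time, because $k(\cdot)$ is not defined at clock times. Then $k$ is the difference between a data time and a clock time, and (B1) gives $s'\equiv s$.

**The profile.** Extend $f$ by setting $f_c=1/2$ at clock times. Let $e(f)$ be the list with increments

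$$\delta_k=\frac1N\sum_{u\in S}f_u\quad(k\in T),\qquad \delta_k=\frac1N\sum_{\substack{0\le s<N\\ k(s)=k}}\Big(\frac12-f(H_s)\Big)\quad(k\in W), \tag{9}$$

and $\delta_k=0$ otherwise. This is a rational affine function of $f$, and its increments vanish outside $U$. Since $\sum_{0\le s<N}f(H_s)=|T|\sum_{u\in S}f_u$, they sum to $1/2$. By (U2),

$$N\delta_{k(s)}=\tfrac12-f_s\quad\text{for every data time }s. \tag{10}$$

**A natural solution yields a source.** Place the solution $\xi$ on the data times, and place independent fair bits $\xi_c$ on the clock times. If $H_s$ is a single clock time $c$, let $X_s=\xi_c$. Otherwise, let

$$X_s=\xi_{s-k(s)}+\sum_{u\in H_s}\xi_u\pmod 2 .$$

At a clock time, $X_s=\xi_s$. At a data time, $X_s$ is the sum of $\xi_s$ and an earlier clock bit. Hence, $X$ and $\xi$ generate the same filtration.

If $H_s=\{c\}$ is a clock time, then $Y_{t,s}$ drops from $1/2$ to $0$ at $t=c$. In all other cases, $Y_{t,s}=1/2$ for $t<s-k(s)$, because the masking bit is still unknown. The time $s-k(s)$ precedes all of $H_s$. From then on, the unknown part of $X_s$ is $\sum_{u\in H_s,\,u>t}\xi_u$. By (E2) and (E3), this is a bit whose conditional mean is at most $1/2$. Therefore,

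$$\mathbb EY_{t,s}=\sum_{u\in H_s,\ u>t}f_u\qquad\text{for }s-k(s)\le t\le s .$$

Thus, $\mathbb EY_{t,s}$ drops by $1/2-f(H_s)$ at lag $k(s)$, and by $f_u$ at lag $s-u$ for each $u\in H_s$. The law of $X$ is invariant under a shift by $N$. By Lemma 1b, a random shift produces a stationary source with increments (9).

**Every source with this profile has a clock.** Let $X$ be any stationary binary source with profile $e(f)$. All parts of Lemma 3 apply. By Lemma 3a and (8),

$$t\text{ marked},\quad u\text{ random},\quad 0<u-t\le N\quad\Longrightarrow\quad u-t\in\hat S-\hat S. \tag{11}$$

We show that, almost surely, $R$ lies in a translate of $\hat S$. We first do so on one interval, and then extend the inclusion forward in time.

By Lemma 3d, take an interval $J=[t_0,t_0+D+3N)$ in which all random times are marked. By (11), any $\ell$ consecutive times in $J$ include at most $|S|^2$ random ones. Let $I$ be an interval of length $\ell$ with $I-\{0,\dots,D\}\subseteq J$. By (7), $R+T$ does not cover $I$. Since $R+U=\mathbb Z$, the set $R$ must meet $I-W$, an interval of length $2\ell-1$.

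As $I$ varies, $I-W$ ranges over all intervals of that length in $J'=[t_0,t_0+D+N)$. Thus, $J'$ contains at least three random times, and consecutive ones are less than $N/3$ apart. By (11) and (B3), the first three lie in $y+\hat S$ or in $y-\hat S$, for some $y$. Each later random time in $J'$ is within distance $N$ of its three predecessors, which are distinct modulo $N$. By (11) and (B2), applied to $S$ or to $-S$, it lies in the same set.

The reflected case $y-\hat S$ is impossible. Indeed, choose $s\equiv y\pmod N$ with $[s-D,s]\subseteq J'$. Since $s\in R+U$, some $k\in U$ would satisfy $s-k\in y-\hat S$. This means $k\in\hat S$, contrary to (U1). Hence, $R\cap J'\subseteq y+\hat S$.

Now suppose that $R\cap[t_0,u)\subseteq y+\hat S$ for some $u\ge t_0+D+N$. Let $c\in[u-N,u)$ be such that $c-y$ is a clock time. By (U2), no time in $c-(U\setminus\{0\})$ is random. Lemma 3c gives $p_c=1/2$, so $c$ is marked *whatever the value of $X_c$*. There are sixty such times $c$. If $u$ is random, then (11) and (B2) give $u\in y+\hat S$. By induction, $R\cap[t_0,\infty)\subseteq y+\hat S$, and all sufficiently late clock times, shifted by $y$, are random.

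By (B1), distinct translates of $S$ share at most one residue. Hence, all choices of $J$ give the same $y$ modulo $N$. Since $t_0$ can be taken arbitrarily far in the past, we conclude that

$$R\subseteq y+\hat S,\qquad p_{y+c}=\tfrac12\ \text{ for every clock time }c. \tag{12}$$

**The errors form a solution.** For any $t$, the phase $y$ is the only residue with $R\cap(-\infty,t]\subseteq y+\hat S$. It is therefore $\mathcal F_t$-measurable for every $t$, and by stationarity it is uniform. Condition on $y=0$, and denote the resulting expectation by $\mathbb E_0$. This conditioning does not change conditional probabilities given $\mathcal F_t$. The conditioned law is invariant under a shift by $N$, and

$$N\delta_k=\sum_{t=0}^{N-1}\mathbb E_0\Delta_{t,t+k}. \tag{13}$$

Let $s$ be a data time. Since $Y_{s-D-1,s}=1/2$, we have $\sum_{k=0}^D\mathbb E_0\Delta_{s-k,s}=1/2$. A term can be non-zero only if $k\in U$ and, by (12) and Lemma 2, $s-k\in\hat S$. By (U2), this leaves $k=0$ and $k=k(s)$. Using (13) and (10),

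$$\mathbb E_0p_s=\tfrac12-\mathbb E_0\Delta_{s-k(s),s}\ \ge\ \tfrac12-N\delta_{k(s)}=f_s .$$

At clock times, $\mathbb E_0p_s=1/2=f_s$. On the other hand, (9), (12) and (13) give

$$\sum_{s\in S}\mathbb E_0p_s=N\delta_0=\sum_{s\in S}f_s .$$

Hence, $\mathbb E_0p_s=f_s$ for all $s\in\hat S$.

Finally, take the error indicators $\xi_s$ at the data times, with $\mathcal G_s=\mathcal F_{s-1}$, under the conditioned law. We have just proved (E1). Every edge is contained in a translate of $-T$, so (E2) and (E3) follow from Lemma 3a and 3b, respectively. This completes the proof of Lemma 5, and of Theorem 2. □

## 5 Sequences without limiting frequencies

By Lemma 1a, the profile of a general sequence is a coordinatewise maximum of stationary profiles. A different source can therefore be used for each delay, and this simplifies the problem when the values are not too large.

**Theorem 4**

*a. For every $D$, a list $(e_0,\dots,e_D)$ with $e_D\le1/4$ is the profile of some binary sequence if and only if it satisfies (1).*

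*b. Part a is false if $1/4$ is replaced by any constant larger than $1/3$.*

*Proof:* Necessity in Part a was shown in Section 2. For sufficiency, we may assume $e_0>0$. Fix $d\le D$, and for $0\le m\le d$ let

$$T_m=\{0\}\cup\{d-m+1,\dots,d\}.$$

For $m\ge1$, this set has at most $2m-1$ positive differences. Place disjoint translates of it greedily from left to right (see, e.g., [19]). Each translate rules out at most $2m-1$ later positions, so we obtain an eventually periodic packing of density at least $1/(2m)$. The copying source of its periodic part has increments that sum to at least $1/4$. The same holds for $m=0$.

Write $e_d=(m+1+\theta)e_0$, with $m$ an integer and $0\le\theta<1$. By (1), $0\le m+\theta\le d$. Since $e_d\le1/4$, some mixture $\nu_d$ of copying sources and the all-zero source has increments

$$e_0\big((1-\theta)\mathbf 1_{T_m}+\theta\mathbf 1_{T_{m+1}}\big),$$

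where the second term is omitted if $\theta=0$. For $k\le d$, we have $\mu_k(\nu_d)=\max\{e_0,\ e_d-(d-k)e_0\}$, and for $k>d$ we have $\mu_k(\nu_d)=e_d$. By (1), $\mu_k(\nu_d)\le e_k$ for all $k\le D$, with equality at $k=d$.

By [14], there is a sequence $x$ for which $\mathcal L(x)$ is the convex hull of $\nu_0,\dots,\nu_D$. By Lemma 1, $x$ has the required profile.

For Part b, let $m\ge1$, $D=2m-1$ and $T=\{0\}\cup\{m,\dots,2m-1\}$. Suppose that the profile of $x$ has increments $\varepsilon\mathbf 1_T$. Some $\nu\in\mathcal L(x)$ satisfies $\mu_D(\nu)=(m+1)\varepsilon$ and $\mu_0(\nu)\le\mu_{m-1}(\nu)\le\varepsilon$. By (1), the increments of $\nu$ up to lag $D$ must also be $\varepsilon\mathbf 1_T$.

Since $T-T$ contains $1,\dots,2m-1$, Lemma 3a shows that, under $\nu$, the interval $[1,2m]$ contains at most one error. Each of its halves contains an error with probability $m\varepsilon$. The second half lies in $3m-T$, so Lemma 3b gives

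$$m\varepsilon\le\tfrac12(1-m\varepsilon).$$

Hence, $e_D=(m+1)\varepsilon\le(m+1)/(3m)$, whereas (1) allows any $e_D\le1/2$. Letting $m$ grow proves the claim. □

**Remarks.**

a) The lists in Theorem 2 end in $1/2$, and the proof uses the stationarity of a single source. It remains open whether membership is decidable for profiles of arbitrary sequences with $e_D>1/4$.

b) The smallest $D$ for which $\mathcal P_D$ is undecidable is also open. By Section 2, it is at least $3$.

## A Appendix: Proof of Lemma 1

By [2, Theorem 3], $\mu_d(x)$ is the limit, as $k\to\infty$, of the limit superior in $n$ of the error rate on $x_1\cdots x_n$ of the best Markov predictor of order $k$ with delay $d$. Up to a term that vanishes with $n$, this rate is the value at the empirical distribution of the continuous function

$$\phi_k(\nu)=\sum_{w\in\{0,1\}^k}\ \min_{a\in\{0,1\}}\nu(X_{-k}\cdots X_{-1}=w,\ X_d=a).$$

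Its limit superior is therefore $\max_{\nu\in\mathcal L(x)}\phi_k(\nu)$. By martingale convergence, $\phi_k(\nu)$ decreases to $\mu_d(\nu)$, so $\mu_d(x)\ge\mu_d(\nu)$ for all $\nu\in\mathcal L(x)$. The sets $\{\nu\in\mathcal L(x):\phi_k(\nu)\ge\mu_d(x)\}$ are non-empty, compact and nested. Any point in their intersection attains equality, which proves Part a.

For Part b, let $\Theta$ denote the mixture component or the random shift, and let $\mathcal F_t$ be the filtration of the resulting process. The joint law of the process and $\Theta$ is invariant under shifting the process by $N$, where $N=1$ for a mixture. For each $\theta$, the second moment of the martingale $\Pr(\Theta=\theta\mid\mathcal F_t)$ is thus both non-decreasing and periodic in $t$. It is therefore constant, and so the martingale itself is almost surely constant in $t$. Consequently, for $t\le s$, $\Theta$ is conditionally independent of $\mathcal F_s$ given $\mathcal F_t$. Revealing $\Theta$ does not change any optimal error probability, and averaging over $\Theta$ gives both claims. □
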